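# LIMITS OF A POSTERIORI ERROR ESTIMATION FOR UNIFORMLY CONVEX VARIATIONAL PROBLEMS IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Duality theory gives guaranteed error majorants for uniformly convex functionals. We ask how close to the true error any computable majorant can be. We consider linear finite elements on quasi-uniform meshes of the cube in $\mathbb R^3$ for

$$\inf_{v\in H^1_0}\int_\Omega\Big(\tfrac12|\nabla v|^2+\psi(|\nabla v|)-fv-\tau\cdot\nabla v\Big)\,dx,$$

where $f,\tau$ are piecewise constant and $\psi$ is convex, semialgebraic over $\mathbb Q$, and satisfies $0\le\psi(s)\le K_0s^2$. For an explicit $\psi$, no algorithm decides whether the Galerkin error is zero. Hence no terminating estimator is both reliable and efficient. If P ≠ PSPACE, a reliable and efficient polynomial-time estimator exists exactly when $\psi'$ is Lipschitz continuous. Under the same hypothesis, the locally equilibrated duality majorant has the best exponent of efficiency attainable in polynomial time, both for every differentiable $\psi$ of this class and for linear diffusion with piecewise constant anisotropic coefficients.

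## 1. INTRODUCTION

This paper concerns the accuracy that a posteriori estimates for convex variational problems can reach. Let $\Omega=(0,1)^3$ and $V=H^1_0(\Omega)$. The model problem is to find $u\in V$ such that

$$J(u)=\inf_{v\in V}J(v),\qquad J(v):=\int_\Omega\big(g(x,\nabla v)-fv-\tau\cdot\nabla v\big)\,dx,\tag{1.1}$$

where $g$ is uniformly convex in the gradient. The data $f$, $\tau$ and $g(\cdot,\xi)$ are constant on each element of a quasi-uniform mesh of $N$ tetrahedra, so there is no data oscillation. Let $u_h$ minimize $J$ over the space $V_h\subset V$ of continuous piecewise affine functions, and put $E:=J(u_h)-J(u)$. One would like to compute a number $\mathcal M$ with two properties:

$$E\le\mathcal M\qquad\text{(reliability)},\tag{1.2}$$

$$\mathcal M\le CE\qquad\text{(efficiency)}.\tag{1.3}$$

Repin [19] showed that duality yields (1.2), and with it a bound for $u-u_h$, without any smoothness of $g$. He obtained the residual, averaging and equilibration estimates from particular choices of the dual variable. He also pointed out that their quality depends on a stable and inexpensive way of making this choice [19, Remark 4.2]. Later results on (1.3) are mainly of three kinds:

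- (A) efficiency under structural assumptions, such as quasi-monotone isotropic coefficients [3] or $p$-Laplacian structure with fixed $p$ [8];
- (B) efficiency for another error measure, such as the dual norm of the residual [9], an augmented energy [12], or the sum of the primal and dual errors [11];
- (C) upper and lower bounds with different powers of the error, known as the reliability–efficiency gap [6].

These results leave open whether some better estimator, possibly nonlocal, satisfies (1.3) for every uniformly convex functional, or with a constant independent of the strength of the nonlinearity. We prove lower bounds that apply to arbitrary algorithms.

First let $g(\xi)=\frac12|\xi|^2+\psi(|\xi|)$, with $\psi$ as in the abstract. For

$$\psi(s)=(s-1)_++(s-2)_++(s-4)_+\tag{1.4}$$

it is undecidable whether $u_h=u$ (Theorem 3.1). Thus no algorithm achieves (1.2)–(1.3), whatever its cost. For general $\psi$, let $\alpha\in[0,1]$ be the local Hölder exponent of $\psi'$. If $\alpha>0$, the locally equilibrated majorant satisfies $\mathcal M\le C(E+E^{2\alpha/(1+\alpha)})$. If $\alpha<1$, no polynomial-time estimator has a larger exponent unless P = PSPACE (Theorem 3.2).

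Next let $g=\frac12A(x)\xi\cdot\xi$ with $I\le A\le\kappa I$. The same majorant satisfies $\mathcal M\le C\kappa E$. Reaching $\kappa^{1-\varepsilon}E$ in time polynomial in $N$ and $\log\kappa$ would imply P = PSPACE (Theorem 3.4). Similar lower bounds hold for a penalized gradient constraint and for the $p$-Laplacian with large $p$ (Theorem 3.3). For duality majorants with piecewise polynomial fluxes we also prove a lower bound that needs no complexity hypothesis (Theorem 4.1). The nonlinear lower bounds use loads with $\tau\ne0$, while the linear ones have $\tau=0$.

The proofs rest on one mechanism. Where $g$ is very stiff in one direction, the dual variable can carry a residual along that direction at almost no cost. The size of the error then depends on where the lines of stiffness lead, and we make these lines perform a computation.

Simulating machines by piecewise affine maps and three-dimensional trajectories goes back to Moore [17], Reif, Tygar and Yoshida [18], and Asarin, Maler and Pnueli [1]; see [5] for incompressible flows. We also use the tree traversal of Lange, McKenzie and Tapp [15] and Minsky's coding by primes [16]. Hardness of high-precision solution of Poisson's equation is known when the data are arbitrary polynomial-time computable functions [14]. Here the data are piecewise constant, and only the rough size of the error is sought. We know of no earlier lower bounds of this kind for a posteriori estimation.

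Section 2 constructs variational problems whose error records the outcome of a computation. Section 3 applies the construction to four classes of functionals. Section 4 compares the lower bounds with duality majorants.

## 2. VARIATIONAL PROBLEMS GENERATED BY COMPUTATIONS

**2.1. Preliminaries.** We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$. A *mesh* is a conforming partition of $\Omega$ into $N$ tetrahedra with rational vertices. Each tetrahedron has diameter at most $c_0N^{-1/3}$ and contains a ball of radius $N^{-1/3}/c_0$. The absolute constant $c_0$ is fixed large enough to admit the meshes of §2.3.

**Definition 1.** An *estimator* is a deterministic algorithm that receives the mesh, the data and the nodal values of $u_h$, and stops with a number $\mathcal M$. All numbers are real algebraic and are given exactly, with integers written in binary. *Polynomial time* refers to the length of this input.

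We use two standard facts. A fixed function of finitely many variables that is semialgebraic over $\mathbb Q$ can be evaluated exactly at algebraic arguments in polynomial time [2]. Rational linear systems and linear programs can be solved in polynomial time [20].

**2.2. Rectangle systems.** All rectangles have sides parallel to the axes. A *lattice* rectangle has integer corners. Let $X=(0,16)^2$, let $Q$ be a finite set of *states* with two distinguished elements "in" and "out", and put $X_q=\{q\}\times X$.

**Definition 2.** A *rectangle system* is a list of pairs of open rectangles $R_j\subset X_{q_j}$, $R'_j\subset X_{q'_j}$, $j=1,\dots,k$. The $R_j$ are pairwise disjoint, $q_j\ne q'_j$, and $q_j\neq\mathrm{out}$. We use two types.

- In a *tape system*, each pair consists of lattice rectangles of sizes $1\times16$ and $4\times4$, in either order.
- In a *counter system* with step $\eta=2^{-m}$, each $R_j$ is a lattice rectangle, and $R'_j$ is its copy in $X_{q'_j}$ shifted by $\pm\eta e_1$ or $\pm\eta e_2$. We require $\eta\le\eta_0$, where $\eta_0$ is a small absolute constant.

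Let $\Phi_j:R_j\to R'_j$ be the affine bijection whose linear part is diagonal and positive. It preserves area. The edges $p\to\Phi_j(p)$ form a directed graph on $Q\times X$ with at most one edge leaving each vertex. The system is *negative* if no directed path leads from $X_{\rm in}$ to $X_{\rm out}$.

A family of *cells of width* $\rho$ is a finite family of disjoint open rectangles in $Q\times X$ with the following properties. Each cell has sides at least $\rho$ and lies in a unit lattice square. Each cell is contained in or disjoint from each $R_j$ and each $R'_j$. The maps $\Phi_j^{\pm1}$ take the cells in their domains onto cells. For counter systems we always use the squares of the grid $\eta\mathbb Z^2$. The system is *$\rho$-positive* if, in such a family, a directed path of cells leads from $X_{\rm in}$ to $X_{\rm out}$.

**Lemma 2.1.**

*(i) From a Turing machine one can compute a tape system that is $\rho$-positive for some $\rho>0$ if the machine halts on empty input, and negative otherwise.*

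*(ii) Fix a language in PSPACE. From a word one can compute in polynomial time a rational $\rho>0$ and a system of either prescribed type that is $\rho$-positive if the word is in the language, and negative otherwise.*

*(iii) From a 3-CNF formula in $m\ge2$ variables one can compute in polynomial time a tape system that is $4^{-m}$-positive if the formula is satisfiable, and negative otherwise.*

*Proof.* Consider a deterministic one-tape machine with symbols $0,1$ that moves its head at each step and stops in the state "out". By doubling the other states we may assume that each step changes the state. Encode a tape $(a_i)\in\{0,1,2,3\}^{\mathbb Z}$, with the head at $i=0$, by

$$x_1=16\sum_{i\ge0}a_i4^{-i-1},\qquad x_2=16\sum_{i\ge1}a_{-i}4^{-i}.$$

Suppose that in state $q$ the machine reads $a$, writes $a'$ and enters state $q'$. For each $c\in\{0,1\}$ take the following pair in $X_q$, $X_{q'}$:

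$$\{a_0=a,\ a_1=c\},\ \{a_{-1}=a',\ a_0=c\}\quad\text{for a right move},$$

$$\{a_{-1}=c,\ a_0=a\},\ \{a_0=c,\ a_1=a'\}\quad\text{for a left move}.$$

The interiors of these sets form a tape system. Its directed paths are computations that visit only the symbols $0,1$.

Fix $m$. Prescribing a state, a tape segment $22a22$ with $a\in\{0,1\}^m$, and a head position within $a$ determines an open rectangle. These rectangles are cells of width $4^{-m}$, because no forward or backward step puts the head on a symbol $2$. Hence the system is $4^{-m}$-positive if some computation from "in" to "out" uses at most $m$ tape squares. It is negative if there is no such computation for any $m$ and any initial tape.

For (i) and (ii), take a machine that ignores the initial contents of its tape. It writes the input, which is stored in its finite control, and simulates the given machine, clearing each new block of tape before use. It enters "out" upon halting in case (i) and upon acceptance in case (ii). For (iii), the machine reads $m$ tape squares as an assignment and checks the clauses, which are stored in its finite control.

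It remains to obtain a counter system in (ii). Use a machine with two integer counters. Each step tests which counters are positive, changes one counter by $\pm1$, and changes the state. The machine first resets both counters to zero. It then simulates a computation on polynomially many tape squares, keeping the head position in its finite control. It stores the tape in one counter as $\prod p_i^{a_i}$, where $p_i$ is the $i$th prime and $a_i\in\{0,1\}$. With the help of the other counter, multiplication by $p_i$, division by $p_i$ and the divisibility test each need $O(p_i)$ states [16].

Starting from zero, the counters stay below $2^m$ in modulus for a polynomially bounded $m$. Put $\eta=2^{-m}$, and let the counter values at $x\in X$ be $\lceil(x_i-8)/\eta\rceil$, $i=1,2$. In each state that has instructions, take the four open quadrants of $(4,12)^2$ as the rectangles $R_j$. This gives the required system. □

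Let $S_j$ exchange $R_j$ and $R'_j$ by $\Phi_j^{\pm1}$ and fix all other points. Then

$$P:=S_k\circ\dots\circ S_1$$

is an area-preserving bijection of $Q\times X$. Call a vertex with no outgoing edge a *sink*.

**Lemma 2.2.** *(i) For a negative system, the set $O:=\bigcup_{i\in\mathbb Z}P^i(X_{\rm in})$ does not meet $X_{\rm out}$.*

*(ii) If a connected component of the graph of cells contains a sink, then this sink is unique and $P$ permutes the cells of the component cyclically.*

*Proof.* The set of vertices with a directed path to a given sink is closed under taking predecessors and successors. It is therefore a whole component. Since $P$ preserves components and all points of $X_{\rm out}$ are sinks, (i) follows.

In (ii) the component is a finite tree. On it, $P$ is a product of the transpositions of its edges, each used once. Such a product is a single cycle [7]. Indeed, each new transposition joins two different cycles of the preceding product and so merges them. □

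A *chain* is a sequence of distinct cells $C_0,\dots,C_\nu$, $\nu\ge1$, such that $PC_{i-1}=C_i$ and $C_1,\dots,C_{\nu-1}$ lie outside $X_{\rm in}\cup X_{\rm out}$. By Lemma 2.2, a $\rho$-positive system has a chain from $X_{\rm in}$ to $X_{\rm out}$.

**2.3. Realization by gradient lines.** We now realize $P$ by the unoriented gradient lines of a finite element function.

**Theorem 2.1.** *From a rectangle system one can construct in polynomial time an integer $n=O(|Q|+k)$, a mesh with $N=O(n^3)$, a function $\bar v\in V_h$, a piecewise constant function $f_0$ with values in $\{0,\pm1\}$, and a piecewise constant vector field $b$ with $|b|\in\{0,1\}$. All these data are rational and have the following properties.*

*(i) Where $b\ne0$, the vector $\nabla\bar v$ is parallel to $b$. Its length is $\frac12$, $1$ or $2$ for a tape system, and $1$ for a counter system. For a tape system, $b$ is parallel to a coordinate axis on each element.*

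*(ii) If the system is negative, there is a measurable $\mu$ with $|\mu|\le1$ and*

$$\int_\Omega\mu\,b\cdot\nabla w\,dx=\int_\Omega f_0w\,dx\qquad\forall w\in V.\tag{2.1}$$

*(iii) If the system is $\rho$-positive, there is a Lipschitz function $w\in V$ with*

$$|\nabla w|\le1,\qquad b\cdot\nabla w=0,\qquad\int_\Omega f_0w\,dx\ge\delta:=c_1\rho^3n^{-4}.\tag{2.2}$$

*Here $c_1\in(0,1)$ is an absolute rational constant. Moreover, $\nabla\bar v=0$ almost everywhere on $\{b=0,\ \nabla w\ne0\}$.*

*Proof.* We work at unit scale and shrink the construction at the end.

*Step 1. Planar moves.* Place closed lattice squares $B_q$ of side $18$ along the diagonal of the quadrant $x_1,x_2\ge1$, with gaps of length $1$ between their projections. Identify $X_q$ with the concentric open square of side $16$. We use two kinds of moves.

A horizontal *slide* changes a set $D\cup(I\times L)$ into $D\cup(I'\times L)$. Here $D$ is a finite union of closed lattice rectangles, and $I,I',L$ are closed intervals with integer ends. We require

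$$I\cap I'=\emptyset,\qquad |I'|/|I|\in\{\tfrac12,1,2\}.$$

We also require that $D$ meet the corridor $\operatorname{conv}(I\cup I')\times L$ at most in its left and right sides. The slide fixes $D$ and moves $I\times L$ by the increasing affine bijection $T:I\to I'$. Vertical slides are defined similarly. The inverse of a slide is a slide.

A *nudge* leaves one square $B_q$ in place and translates the points in it by $\pm\eta e_1$ or $\pm\eta e_2$. We follow only points within distance $\eta$ of $X_q$, and these remain in $B_q$.

Suppose that we have lattice rectangles, called pieces, whose projections on each axis are pairwise disjoint. Take a piece, or its part to the right of a lattice line. We can slide it to the right of all the other pieces and then above them all, possibly doubling one side. The projections are then disjoint again. The same operation is available with the axes interchanged. Four such operations isolate any lattice rectangle in $X_q$ as a separate piece. Two pieces with equal widths and equal heights can be exchanged by six slides, using one spare row and column.

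To perform $S_j$ in a tape system, isolate $R_j$ and $R'_j$, enlarge both to size $4\times16$, exchange them, and reverse the preparatory slides. In a counter system, first nudge $B_{q'_j}$ so that $R'_j$ becomes a lattice rectangle. Then isolate and exchange the two rectangles without enlargement, reverse the slides, and reverse the nudge.

Thus $O(k)$ moves realize $P$ outside a null set. They take place in a region of diameter $O(|Q|)$ within $x_1,x_2\ge1$. Two further properties will be needed:

- (a) At every stage, the composition of the preceding moves has area Jacobian $1$, $2$ or $4$.
- (b) No cell is ever cut, and its image is always a rectangle with sides at least $\rho$.

Property (a) holds because the exchanged pieces have been enlarged by the same area factor. For (b), all cuts follow lattice lines and precede the enlargement of the piece concerned, while nudges preserve the grid $\eta\mathbb Z^2$. During the moves for $S_j$, the image of a cell $C$ is a translate or an enlargement of either $C$ or $S_jC$.

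*Step 2. Layers.* Each move is realized by upward-directed polygonal lines in a horizontal layer with integer bounding heights. Let $b$ be their unit tangent, and put $\theta(s):=\operatorname{dist}(s,\mathbb Z)$. Unless stated otherwise, the lines are vertical and $\bar v=\theta(x_3)$ on them.

Consider a slide to the right, with $I=[i_0,i_1]$, in a layer starting at height $z$. The line entering at $(s,x_2)\in I\times L$ rises to height $z+1+i_1-s$. It runs in the direction $e_1$ until $x_1=Ts$, and then rises to height $z+2+|I|$. At height $z+1+i_1-s$, the three parts of this bundle occupy the $x_1$-intervals

$$[i_0,s],\qquad[s,Ts],\qquad[Ts,Ti_1].$$

Hence distinct lines of the bundle do not meet. On the horizontal part put

$$\bar v=\theta(T^{-1}x_1)\ \text{ if }x_1\in I',\qquad \bar v=\theta(x_1)\ \text{ otherwise}.$$

At both bends of a line, the two definitions give $\theta(s)$. The horizontal part can touch the columns over $D$ only along edges with integer $x_1$ and $x_3$, where both definitions give zero. So $\bar v$ is continuous and has property (i). The other slides follow by symmetry.

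For a nudge by $\eta e_1$, put the origin at the centre of $B_q$ on the bottom of a layer of height $2$. In the band

$$(x_1,x_2)\in B_q,\qquad \tfrac12\le x_3+\eta x_1\le1+\tfrac12\eta^2,$$

set

$$b=\frac{(2\eta,\,0,\,1-\eta^2)}{1+\eta^2},\qquad \bar v=x_3-\frac{2\,(x_3+\eta x_1-\frac12)}{1+\eta^2}.$$

In the same column put $\bar v=x_3$ below the band, and $\bar v=x_3-1$ between the band and height $\frac32$. Then $\bar v$ is continuous, and $\nabla\bar v=-b$ in the band. The normal vector $(\eta,0,1)$ has scalar product $1$ with both $b$ and $e_3$. Therefore the bends act isometrically on cross-sections, and a line crosses the band in length $(1+\eta^2)/2$. Its horizontal displacement is exactly $\eta e_1$. The other nudges follow by symmetry.

*Step 3. Closing the lines and choosing the mesh.* Begin with the vertical columns $B_q\times[-1,2]$. Stack the layers above them, ending at height $H$. Continue a line arriving at $(x_1,x_2,H)$ through the points

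$$(x_1,x_2,H+x_1),\quad(-x_1,x_2,H+x_1),\quad(-x_1,x_2,-1-x_1),\quad(x_1,x_2,-1-x_1)$$

to $(x_1,x_2,-1)$. These paths are nested and avoid the layers. Put $\bar v=\theta(x_3)$ on their vertical parts and $\bar v=\theta(x_1)$ on their horizontal parts. This is again continuous.

For almost every $p\in Q\times X$ we now have a line $\gamma_p$ from $(p,0)$ to $(Pp,0)$. Apart from a null set, these lines are disjoint. Their union lies in the interior of a lattice cube of side $n=O(|Q|+k)$, which we choose to contain all the pipes just described.

In the two *gates* $B_{\rm in}\times[0,1]$ and $B_{\rm out}\times[0,1]$, reset $b$ and $\bar v$ to zero. This preserves the continuity of $\bar v$. Put $b=0$ outside the pipes. Let $f_0=1$ on $X_{\rm in}\times(1,2)$, $f_0=-1$ on $X_{\rm in}\times(-1,0)$, and $f_0=0$ elsewhere.

Cut the cube by all planes $\ell\cdot x\in\mathbb Z$ with $\ell\in\mathbb Z^3$ and $0<|\ell|_\infty\le4$, and take the barycentric subdivision. This is a fixed periodic triangulation. It resolves all the interfaces except the tilted faces of the bands.

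For each nudge, move the vertices in $B_q\times\{\frac12,1\}$, in the local coordinates of Step 2, vertically onto the two tilted faces. The displacements are at most $10\eta$. If $\eta_0$ is small, their piecewise affine interpolant has Lipschitz constant at most $\frac12$. We therefore obtain a quasi-uniform, shape-regular triangulation that resolves all the interfaces. Extend $\bar v$ by giving it the value zero at the vertices outside the closed pipes.

*Step 4. Negative systems.* In this step $b$ first denotes the tangent field before the gates were inserted. Parametrize each $\gamma_p$ by arc length $s$. The map $(p,s)\mapsto\gamma_p(s)$ is piecewise affine and almost everywhere injective. By (a), its Jacobian has modulus at least $1$. Let $\lambda$ be the reciprocal of this modulus on the lines with $p\in O$, and zero elsewhere. For smooth $w$,

$$\int\lambda\,b\cdot\nabla w\,dx=\int_O\big(w(Pp,0)-w(p,0)\big)\,dp=0,$$

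because $P$ preserves area and $PO=O$.

We have $\lambda=1$ on $X_{\rm in}\times(-1,2)$. By Lemma 2.2, $\lambda=0$ in the gate over $B_{\rm out}$. Put $\chi=\operatorname{dist}(x_3,[0,1])$ on $X_{\rm in}\times(-1,2)$ and $\chi=1$ elsewhere. Then $\mu:=-\chi\lambda$ vanishes in both gates, $|\mu|\le1$, and

$$\int\mu\,b\cdot\nabla w\,dx=\int_{X_{\rm in}\times(-1,2)}(1-\chi)\,\partial_3w\,dx=\int f_0w\,dx.$$

*Step 5. Positive systems.* Take a chain $C_0,\dots,C_\nu$ from $X_{\rm in}$ to $X_{\rm out}$. Let $\varphi$ be the product of two quadratic polynomials, one in each coordinate, that vanishes on $\partial C_0$ and has maximum $1$ on $C_0$. Transport $\varphi$ along the lines from $C_0\times\{0\}$ to $C_\nu\times\{1\}$, keeping it constant on each line. Multiply it by $x_3$ on $C_0\times[0,1]$ and by $1-x_3$ on $C_\nu\times[0,1]$. Extend the result $w$ by zero.

The cells are distinct, so the tube does not overlap itself. By (b), it is never split and its cross-sections have sides at least $\rho$. Hence $w$ is Lipschitz with $|\nabla w|\le C/\rho$. Along the lines, $w$ varies only in the gates, where $b=0$ and $\nabla\bar v=0$. The tube meets $\{f_0\ne0\}$ only in $C_0\times(1,2)$. Consequently

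$$\int f_0w\,dx=\tfrac49|C_0|\ge\tfrac49\rho^2 .$$

Finally, translate the cube to $(0,n)^3$ and pass to $n^{-1}\bar v(nx)$, $b(nx)$, $f_0(nx)$, $n^{-1}\mu(nx)$ and $\rho(Cn)^{-1}w(nx)$. This gives (i)–(iii). The construction has $O(n^3)$ elements, and all its numbers have polynomial length. □

**2.4. Problems with radial integrands.** We next arrange that a multiple of $\bar v$ is the exact Galerkin solution. By linear programming, look for a piecewise constant $\mu_h$ with $|\mu_h|\le1$ such that

$$R(w):=\int_\Omega(f_0w-\mu_h\,b\cdot\nabla w)\,dx=0\qquad\forall w\in V_h.\tag{2.3}$$

For a negative system, the elementwise means of $\mu$ give a solution. If there is no solution, the system is therefore not negative, and the question posed in Lemma 2.1 is already answered. So we may assume that a rational $\mu_h$ has been found.

Let $g(\xi)=\phi(|\xi|)$, where $\phi$ is increasing and strictly convex on $[0,\infty)$. Fix $r_0>0$. Put $\mathcal R=\{r_0/2,r_0,2r_0\}$ for a tape system and $\mathcal R=\{r_0\}$ for a counter system.

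**Assumption.** There are numbers $t>0$, $\beta\ge0$, $K\ge1$ and $a_r\in\partial\phi(r)$, $r\in\mathcal R$, such that

$$a_r\ge2t,\qquad \phi(s)\ge\phi(r)+a_r(s-r)+2t|s-r|-\beta\qquad(s\ge0,\ r\in\mathcal R),\tag{2.4}$$

$$\phi\big(\sqrt{r^2+s^2}\big)\le\phi(r)+Ks^2\qquad(0\le s\le t,\ r\in\mathcal R\cup\{0\}).\tag{2.5}$$

Put $v=r_0\bar v$. Choose a piecewise constant $\sigma\in\partial g(\nabla v)$, with $\sigma=a_r\nabla v/r$ where $|\nabla v|=r\in\mathcal R$ and $\sigma=0$ where $\nabla v=0$. In (1.1) take

$$f=tf_0,\qquad\tau=\sigma-t\mu_hb.\tag{2.6}$$

**Theorem 2.2.** *Under the Assumption, the problem with data (2.6) has the Galerkin solution $u_h=v$. Its error $E=J(u_h)-\inf_V J$ satisfies*

$$E\le\beta\ \text{ for a negative system},\qquad E\ge\frac{t^2\delta^2}{4K}\ \text{ for a $\rho$-positive system}.\tag{2.7}$$

*Proof.* Put $D(\zeta):=g(\nabla v+\zeta)-g(\nabla v)-\sigma\cdot\zeta\ge0$. Then

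$$J(v+w)-J(v)=\int_\Omega D(\nabla w)\,dx-tR(w).\tag{2.8}$$

Together with (2.3), this shows that $u_h=v$.

On an element with $b\ne0$, write $\nabla v=re$ with $r\in\mathcal R$ and $e=\pm b$. We have $|\nabla v+\zeta|-r\ge e\cdot\zeta$ and $a_r\pm2t\ge0$. Thus (2.4) gives, for both signs,

$$g(\nabla v+\zeta)\ge\phi(r)+(a_r\pm2t)\,e\cdot\zeta-\beta .$$

Hence $D(\zeta)\ge2t|b\cdot\zeta|-\beta$, and this also holds where $b=0$. For a negative system, (2.1) gives $R(w)\le2\int_\Omega|b\cdot\nabla w|\,dx$. Now (2.8) yields $E\le\beta$.

For a $\rho$-positive system, take $w$ from Theorem 2.1(iii). Then $R(w)\ge\delta$. Wherever $\nabla w\neq0$, it is orthogonal to $\nabla v$ and to $\sigma$, and $|\nabla v|\in\mathcal R\cup\{0\}$. By (2.5),

$$J(v+sw)-J(v)\le Ks^2-st\delta\qquad(0\le s\le t).$$

It remains to take $s=t\delta/(2K)$. □

*Remark 2.1.* Condition (2.4) holds in the following two situations.

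(i) Suppose that $\partial\phi(r)$ is an interval of length at least $4t$. Take its midpoint for $a_r$, and $\beta=0$.

(ii) Suppose that $\phi$ is $C^2$ with $\phi''\ge\kappa$ on $(r-d,r+d)\subset(0,\infty)$, and that $2t\le\kappa d$. Take $a_r=\phi'(r)\ge\kappa d$ and $\beta=2t^2/\kappa$. For $|s-r|\le2t/\kappa$, use $\frac\kappa2(s-r)^2\ge2t|s-r|-\beta$. Outside this interval, $|\phi'(s)-a_r|\ge2t$.

## 3. EXAMPLES

In the first two examples,

$$g(\xi)=\tfrac12|\xi|^2+\psi(|\xi|),\qquad0\le\psi(s)\le K_0s^2,\tag{3.1}$$

where $\psi$ is a fixed convex function on $[0,\infty)$ that is semialgebraic over $\mathbb Q$ (cf. [19, Example 3]). Convexity gives $0\le\psi'(s)\le\psi(2s)/s\le4K_0s$. Hence (2.5) holds with $K=1+2K_0$ for all $r$ and $t$. For algebraic $r_0$ and $t$, the data (2.6) can be computed in polynomial time, taking midpoints of subdifferentials at corners.

**3.1. Example 1.** We begin with integrands such as (1.4).

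**Theorem 3.1.** *Let $\psi$ in (3.1) have corners at $r_0/2$, $r_0$ and $2r_0$ for some $r_0>0$. Then no algorithm decides from the mesh, $f$, $\tau$ and $u_h$ whether $u_h=u$. In particular, no estimator satisfies (1.2)–(1.3), even if $C$ may depend arbitrarily on the mesh and the data.*

*Proof.* The corners are algebraic numbers. By Remark 2.1(i), the Assumption holds for tape systems with $\beta=0$ and a fixed rational $t$. Apply Theorem 2.2 to the system of Lemma 2.1(i). Then $u_h\ne u$ if and only if the machine halts. An estimator satisfying (1.2)–(1.3) would decide this by the test $\mathcal M>0$. □

The same proof excludes two-sided estimates in any norm and with any positive powers of the error. For $\psi(s)=\sum_{r\in\{1,2,4\}}(s^2-r^2)_+$, all the data used are rational.

**3.2. Example 2.** Now let $\psi$ in (3.1) be arbitrary. It is analytic outside finitely many algebraic points. Its second derivative has limits at $0$ and at $\infty$, and these are finite because $\psi'(s)\le4K_0s$.

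If $\psi$ has a corner, put $\alpha=0$. Otherwise, consider each side of each exceptional point $s_0>0$. By Puiseux's theorem, $\psi''$ is there either bounded or asymptotic to $c|s-s_0|^{a-1}$, with $c>0$ and rational $a\in(0,1)$. Let $\alpha$ be the least such $a$, and put $\alpha=1$ if there is none. Thus $\alpha=1$ exactly when $\psi'$ is Lipschitz continuous. For $\alpha>0$,

$$|\psi'(s)-\psi'(s')|\le C\big(|s-s'|+|s-s'|^\alpha\big).\tag{3.2}$$

**Theorem 3.2.** *Let $g$ be given by (3.1), with $\alpha<1$, and let $2\alpha/(1+\alpha)<\gamma\le1$. If a polynomial-time estimator satisfies*

$$E\le\mathcal M\le CN^C(E+E^\gamma)$$

*for some constant $C$ and all inputs, then P = PSPACE.*

*Proof.* Use the counter system of Lemma 2.1(ii), so that only one radius $r_0$ is involved. If $\alpha=0$, take a corner for $r_0$. Then $\beta=0$, and the test $\mathcal M>0$ decides the language.

Let $\alpha>0$. Choose $s_0$ and a side on which the exponent $\alpha$ is attained. For small $d=2^{-i}$, put $r_0=s_0\pm2d$ on that side. Then $\phi''\ge cd^{\alpha-1}$ on $(r_0-d,r_0+d)$, with a fixed rational $c>0$. Remark 2.1(ii) applies with

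$$t=\tfrac12cd^\alpha,\qquad\beta=\tfrac12cd^{1+\alpha}.$$

By (2.7), a negative system gives $\mathcal M\le C'N^Cd^{\gamma(1+\alpha)}$. A $\rho$-positive system gives $\mathcal M\ge c'\delta^2d^{2\alpha}$. Since $\gamma(1+\alpha)>2\alpha$, these ranges are disjoint for a computable $i=O(\log(N/\delta))$. This $i$ is polynomial in the length of the word, so one call of the estimator decides the language in polynomial time. □

For instance, the critical exponent for $\psi(s)=(s-1)_+^{3/2}$ is $2/3$.

**3.3. Example 3.** Consider two families with an integer parameter $\kappa\ge8$, which is now part of the input:

$$\text{(a)}\ \ \phi(s)=\tfrac12s^2+\tfrac\kappa2(s-1)_+^2,\qquad\qquad\text{(b)}\ \ \phi(s)=s^\kappa/\kappa .$$

Family (a) penalizes the constraint $|\nabla v|\le1$. Family (b) is the $p$-Laplacian with $p=\kappa$, posed in $V=W^{1,\kappa}_0(\Omega)$. To avoid exponentially long numbers in (b), we specify the load there through $f$ and $\tau-g'(\nabla u_h)$. In other words, the estimator is given the residual explicitly.

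**Theorem 3.3.** *Let $0<\varepsilon<1$. If, for either family, a polynomial-time estimator satisfies*

$$E\le\mathcal M\le CN^C\kappa^{1-\varepsilon}E\tag{3.3}$$

*with $C$ independent of the input, then P = PSPACE.*

*Proof.* Use counter systems and put $d=t=1/\kappa$.

In case (a), take $r_0=1+1/\kappa$. Then $\phi''\ge\kappa$ on $(r_0-d,r_0+d)$. The derivative of the penalty term is at most $2$ on $[0,r_0+t]$, and the term vanishes on $[0,1]$. Hence (2.5) holds with $K=2$.

In case (b), take $r_0=1$. Then $\phi''\ge(\kappa-1)(1-1/\kappa)^{\kappa-2}\ge\kappa/4$ on $(1-d,1+d)$. For $s\le t$ we have $(1+s^2)^{\kappa/2}-1\le\kappa s^2$. So (2.5) again holds with $K=2$.

In both cases Remark 2.1(ii) gives $\beta\le8t^2/\kappa$. By (2.7), the two possible outcomes are

$$\mathcal M\le8CN^C\kappa^{-\varepsilon}t^2\qquad\text{and}\qquad\mathcal M\ge t^2\delta^2/8.$$

They are separated by choosing $\kappa$ with $\log\kappa=O(\varepsilon^{-1}\log(N/\delta))$. □

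**3.4. Example 4.** Finally, let

$$g(x,\xi)=\tfrac12A(x)\xi\cdot\xi,\qquad\tau=0,\qquad f(x)\in\{0,\pm1\},\tag{3.4}$$

where $A$ is piecewise constant and diagonal, with diagonal entries in $\{1,\kappa\}$ for an integer $\kappa\ge2$. Put $\|v\|_A^2=\int_\Omega A\nabla v\cdot\nabla v\,dx$, so that $E=\frac12\|u-u_h\|_A^2$.

The *exponential time hypothesis* [13] asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $O(2^{cm})$.

**Theorem 3.4.** *Let $0<\varepsilon<1$, and let an estimator for the problems (3.4) satisfy (3.3).*

*(i) If it runs in polynomial time, then P = PSPACE.*

*(ii) Under the exponential time hypothesis, its running time is not bounded by $\kappa^{c_2\varepsilon}$ times a polynomial in the input length. Here $c_2>0$ is an absolute constant.*

*Proof.* Apply Theorem 2.1 to a tape system, and put

$$A=I+(\kappa-1)\,b\otimes b,\qquad f=f_0.\tag{3.5}$$

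We have $\|u\|_A=\sup_{w\ne0}\int_\Omega f_0w\,dx/\|w\|_A$ and $\kappa\|b\cdot\nabla w\|^2\le\|w\|_A^2$. Therefore (2.1) and (2.2) give

$$\|u\|_A\le\kappa^{-1/2}\ \text{ for a negative system},\qquad\|u\|_A\ge\delta\ \text{ for a $\rho$-positive one}.\tag{3.6}$$

Compute $u_h$ exactly by solving a rational linear system. Galerkin orthogonality gives $\|u\|_A^2=\|u_h\|_A^2+2E$. We may assume $C\ge1$. Then the number $\|u_h\|_A^2+2\mathcal M$ is at most $CN^C\kappa^{-\varepsilon}$ in the first case and at least $\delta^2$ in the second. Assertion (i) follows from Lemma 2.1(ii).

For (ii), use Lemma 2.1(iii), with repeated clauses removed. Then $n$ and $N$ are polynomial in $m$, and $\delta=c_12^{-6m}n^{-4}$. For large $m$, the choice $\kappa=2^{\lceil13m/\varepsilon\rceil}$ separates the two cases. Take $c_2=c/14$, where $c$ is the constant in the hypothesis. □

## 4. CONNECTION WITH DUALITY MAJORANTS

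**4.1. Majorants based on local equilibration.** The following upper bounds are obtained by standard arguments. We include them to show that the exponents above are sharp. Suppose that $g$ is differentiable in $\xi$ and that, for some $\alpha\in(0,1]$,

$$\tfrac12|\zeta|^2\le g(x,\xi+\zeta)-g(x,\xi)-g'(x,\xi)\cdot\zeta\le\tfrac\kappa2|\zeta|^2+\kappa'|\zeta|^{1+\alpha}.\tag{4.1}$$

The residual

$$R_h(w):=\int_\Omega\big(fw+(\tau-g'(x,\nabla u_h))\cdot\nabla w\big)\,dx$$

vanishes on $V_h$ and has constant densities on the elements and faces. For such residuals, equilibration on vertex patches [4, 10] gives a piecewise polynomial field $z_h$ with

$$\int_\Omega z_h\cdot\nabla w\,dx=R_h(w)\quad\forall w\in V,\qquad\|z_h\|\le c_3\|R_h\|_{-1}.$$

Here $c_3$ depends only on $c_0$. The field is a sum of $O(N)$ solutions of local linear systems of bounded size.

**Proposition 4.1.** *Under (4.1), the number $\mathcal M_{\rm loc}:=\frac12\|z_h\|^2$ satisfies*

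$$E\le\mathcal M_{\rm loc}\le C(c_0,\kappa,\kappa')\big(E+E^{2\alpha/(1+\alpha)}\big).$$

*If $\kappa'=0$, then $\mathcal M_{\rm loc}\le c_3^2\kappa E$.*

*Proof.* The field $y=g'(x,\nabla u_h)+z_h$ is in equilibrium with the load. The duality estimate of [19] and the left inequality in (4.1) give

$$E\le\int_\Omega\big(g(x,\nabla u_h)+g^*(x,y)-y\cdot\nabla u_h\big)\,dx\le\tfrac12\|z_h\|^2,$$

where $g^*$ is the conjugate of $g$ in $\xi$.

Next compare $J(u)$ with $J(u_h+sw)$, where $\|\nabla w\|=1$ and $s>0$. The right inequality in (4.1) and Hölder's inequality yield

$$\|R_h\|_{-1}\le E/s+\kappa s/2+\kappa's^\alpha.$$

Take $s=E^{1/(1+\alpha)}$ if $0<E\le1$, take $s=E^{1/2}$ if $E>1$, and let $s\to0$ if $E=0$. If $\kappa'=0$, minimization over $s$ gives $\|R_h\|_{-1}^2\le2\kappa E$. □

For (3.1) with $\alpha>0$, condition (4.1) follows from (3.2) and $\psi'(s)\le4K_0s$. It holds with $\kappa'=0$ in Example 4, and in Example 3(a) with $\kappa+1$ in place of $\kappa$. In these cases, each element's contribution to $\mathcal M_{\rm loc}$ is a semialgebraic function of boundedly many input numbers. Rounding each contribution up to a rational number within a factor $2$ gives a polynomial-time estimator. Combining this with Section 3, we obtain the following.

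**Corollary 4.1.** *Assume that P ≠ PSPACE.*

*(i) For the integrands (3.1), a polynomial-time estimator satisfying (1.2)–(1.3) exists if and only if $\psi'$ is Lipschitz continuous.*

*(ii) For differentiable $\psi$ in (3.1), the largest $\gamma\le1$ for which a polynomial-time estimator can satisfy $E\le\mathcal M\le C(E+E^\gamma)$ is $2\alpha/(1+\alpha)$.*

*(iii) In Examples 3(a) and 4, the least $\gamma$ for which a polynomial-time estimator can satisfy $E\le\mathcal M\le C\kappa^\gamma E$ is $1$.*

*In each case the locally equilibrated duality majorant attains the optimum.*

**4.2. Majorants with arbitrary piecewise polynomial fluxes.** For the problems (3.4), put $\|y\|_*^2=\int_\Omega A^{-1}y\cdot y\,dx$. By [19, §3.4], every $y\in L^2(\Omega,\mathbb R^3)$ gives the estimate

$$\|u-u_h\|_A\le\mathfrak m(y):=\|A\nabla u_h-y\|_*+\|\operatorname{div}y+f\|_{-1}.$$

One might try to make this estimate robust by adapting a separate mesh and degree to $y$. The next theorem bounds the cost of doing so, without any complexity hypothesis.

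**Theorem 4.1.** *Let $0<\varepsilon\le\frac12$. For every sufficiently large integer $\kappa$ there is a problem (3.4), on a mesh with $O(\log^3\kappa)$ elements, with the following property. Let $y$ be piecewise polynomial of degree at most $p$ on any partition of $\Omega$ into $N'$ tetrahedra. If*

$$\mathfrak m(y)\le\kappa^{1/2-\varepsilon}\|u-u_h\|_A,$$

*then $N'(p+1)\ge c_4\kappa^{\varepsilon/7}$, where $c_4>0$ is an absolute constant.*

*Proof.* Put $m=\lfloor\frac\varepsilon7\log_2\kappa\rfloor$. Consider a machine that passes through states $q_1,\dots,q_m$ while scanning bits $a_1,\dots,a_m$ from left to right. It then moves left and stops in the state "in" if $a_m=0$, and in the state "out" if $a_m=1$. Its tape system is negative, and $n=O(m)$.

Take the data (3.5). By (3.6) and Galerkin orthogonality, both $\|u_h\|_A$ and $\|u-u_h\|_A$ are at most $\kappa^{-1/2}$. Hence, with $\rho=4^{-m}$ and $\kappa$ large,

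$$\|y\|_*+\|\operatorname{div}y+f\|_{-1}\le2\kappa^{-\varepsilon}\le2^{1-7m}<\delta/2.\tag{4.2}$$

For $a\in\{0,1\}^m$, let $C_a$ be the cell with state $q_1$, tape segment $22a22$, and head on $a_1$. These cells have the same $x_2$-interval. Their $x_1$-intervals are disjoint and ordered lexicographically, so $a_m$ alternates from one to the next.

By Lemma 2.2, the component of $C_a$ contains exactly one cell of $X_{\rm in}\cup X_{\rm out}$, and a chain leads from that cell to $C_a$. Apply Step 5 of the proof of Theorem 2.1 to this chain. The final cut-off now takes place outside the gates. After scaling we obtain $w\in V$ with $|\nabla w|\le1$ and

$$\nabla w=\zeta-\omega_ae_3,\qquad|\zeta|\le1,\qquad b\cdot\zeta=0.$$

Here $\omega_a\ge0$ is supported in the scaled box $C_a\times(0,1)$, where it is a product of quadratic polynomials in $x_1$ and $x_2$. Since $P$ preserves area, the computation in Step 5 gives

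$$\int_\Omega fw\,dx=\frac{1-a_m}{n}\int_\Omega\omega_a\,dx,\qquad\frac1n\int_\Omega\omega_a\,dx\ge\delta.$$

Moreover $A\zeta=\zeta$, so $|\int_\Omega y\cdot\zeta\,dx|\le\|y\|_*$. From (4.2),

$$\Big|\int_\Omega\Big(y_3+\frac{1-a_m}{n}\Big)\omega_a\,dx\Big|=\Big|\int_\Omega y\cdot\zeta\,dx+\langle\operatorname{div}y+f,w\rangle\Big|<\frac\delta2 .$$

Thus $\int_\Omega(y_3+\frac1{2n})\,\omega_a\,dx$ is negative if $a_m=0$ and positive if $a_m=1$.

Integrate $y_3+\frac1{2n}$ over the common $(x_2,x_3)$-section of the boxes, with their common quadratic weight in $x_2$. The resulting function of $x_1$ changes sign at least $2^m-1$ times. On the other hand, the intersection of a tetrahedron with a box has boundedly many vertices. Between their abscissae, the vertices of its cross-section depend affinely on $x_1$. Our function is therefore piecewise polynomial, with $O(N')$ pieces of degree at most $p+4$. It follows that $2^m\le CN'(p+5)$. □

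**4.3. Concluding remarks.** The complexity bounds do not depend on testing for exact zero. In the proofs of Theorems 3.2, 3.3 and 3.4(i), the two outcomes are separated by a gap whose logarithm is polynomially bounded in modulus. These results therefore remain true if the estimator may add a prescribed tolerance $2^{-i}$ to its upper bound and use time polynomial in $i$.

The hard instances also have no algebraic error, since the estimator is given the exact Galerkin solution. Their dual residual norm is estimated within a fixed factor by $\|z_h\|$ whenever $g$ is differentiable. The difficulty lies in passing from this norm to the energy error, which explains why the robust estimates of group (B) use a different error measure.

All our lower bounds are worst-case statements in three dimensions. The proofs do not cover planar problems, integrands whose only corner is at $\xi=0$, or the nonlinear examples restricted to $\tau=0$.

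## REFERENCES

[1] E. Asarin, O. Maler and A. Pnueli, *Reachability analysis of dynamical systems having piecewise-constant derivatives*, Theoret. Comput. Sci. **138** (1995), 35–65.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] C. Bernardi and R. Verfürth, *Adaptive finite element methods for elliptic equations with non-smooth coefficients*, Numer. Math. **85** (2000), 579–608.

[4] D. Braess and J. Schöberl, *Equilibrated residual error estimator for edge elements*, Math. Comp. **77** (2008), 651–672.

[5] R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas, *Constructing Turing complete Euler flows in dimension 3*, Proc. Natl. Acad. Sci. USA **118** (2021).

[6] C. Carstensen and K. Jochimsen, *Adaptive finite element methods for microstructures? Numerical experiments for a 2-well benchmark*, Computing **71** (2003), 175–204.

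[7] J. Dénes, *The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs*, Publ. Math. Inst. Hungar. Acad. Sci. **4** (1959).

[8] L. Diening and C. Kreuzer, *Linear convergence of an adaptive finite element method for the p-Laplacian equation*, SIAM J. Numer. Anal. **46** (2008), 614–638.

[9] L. El Alaoui, A. Ern and M. Vohralík, *Guaranteed and robust a posteriori error estimates and balancing discretization and linearization errors for monotone nonlinear problems*, Comput. Methods Appl. Mech. Engrg. **200** (2011), 2782–2795.

[10] A. Ern and M. Vohralík, *Stable broken $H^1$ and $H(\mathrm{div})$ polynomial extensions for polynomial-degree-robust potential and flux reconstruction in three space dimensions*, Math. Comp. **89** (2020), 551–594.

[11] P. A. Gazca-Orozco, *Bregman divergences and error control via convex duality*, arXiv:2606.05088 (2026).

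[12] A. Harnist, K. Mitra, A. Rappaport and M. Vohralík, *Robust augmented energy a posteriori estimates for Lipschitz and strongly monotone elliptic problems*, preprint.

[13] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci. **62** (2001), 367–375.

[14] A. Kawamura, F. Steinberg and M. Ziegler, *On the computational complexity of the Dirichlet problem for Poisson's equation*, Math. Structures Comput. Sci. **27** (2017), 1437–1465.

[15] K.-J. Lange, P. McKenzie and A. Tapp, *Reversible space equals deterministic space*, J. Comput. System Sci. **60** (2000), 354–367.

[16] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[17] C. Moore, *Unpredictability and undecidability in dynamical systems*, Phys. Rev. Lett. **64** (1990), 2354–2357.

[18] J. H. Reif, J. D. Tygar and A. Yoshida, *Computability and complexity of ray tracing*, Discrete Comput. Geom. **11** (1994).

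[19] S. I. Repin, *A posteriori error estimation for variational problems with uniformly convex functionals*, Math. Comp. **69** (2000), 481–500.

[20] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
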